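\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}_{B,\delta}}
\newcommand{\LPL}{\mathcal{L}_{\rm PL}}
\newcommand{\DW}{\Delta W_{\rm PL}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\TF}{TF}

\title{A Short Proof of In-context Alignment through a Rank-one Mask}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Wu, Wei, Jegelka and Wang (2024) explain self-correction in language models by showing that a softmax transformer can take a gradient step on the Plackett--Luce loss of $N$ scored responses in its context. Their proof sorts the responses: each of $N-1$ three-head blocks finds the best remaining response, computes one gradient term, and deletes that response. We give a short proof with no sorting, deletion or induction. Each token computes its own gradient term by attending to the tokens whose reward is at most its own, and a uniform head adds up the terms. The required mask is a single query--key product, because $2^{\gamma(r_j-r_i)}=2^{\gamma r_j}2^{-\gamma r_i}$. The argument also strengthens the theorem: two single-head blocks suffice for every $N$.
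\end{abstract}

\section{Introduction}

\begin{quote}
``\textit{Walking with two others, I am sure to find a teacher: I follow what is good in them, and correct in myself what is not.}'' -- Analects, Book 7 (free translation)
\end{quote}

A large language model can often improve an answer after reading its earlier attempts together with feedback on them \citep{madaan,shinn}. \citet{wang} proposed an explanation, which they call \emph{in-context alignment}. The feedback ranks the attempts, the ranking defines a Plackett--Luce (PL) loss \citep{luce,plackett}, and the forward pass descends this loss. Their main result (Theorem~3.3 there) states that $N-1$ transformer blocks with three softmax heads each can perform one such gradient step on $N$ attempts.

Their proof follows the usual formula for the loss, which has one term per \emph{rank}. Reaching the $k$-th term means locating the $k$-th best response, so the network runs a selection sort. Much of the proof is spent maintaining the state of this sort from one block to the next.

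We index the terms by \emph{tokens}. The term of token $i$ involves a softmax average over the tokens $j$ whose rewards satisfy $r_j\le r_i$. Token $i$ therefore needs a mask, but it does not need to know its rank. The mask comes from the limit
\begin{equation}\label{eq:idea}
\frac{2^{\gamma r_j}\cdot 2^{-\gamma r_i}}{\gamma}\ \xrightarrow[\gamma\to\infty]{}\
\begin{cases}0,& r_j\le r_i,\\ +\infty,& r_j>r_i.\end{cases}
\end{equation}
The left side is a feature of token $j$ times a feature of token $i$, so an attention head can subtract it from its logits. One head then computes all the terms at once, and a second head sums them. The only auxiliary fact we need is that a ReLU layer can interpolate $t^2$ and $2^{\gamma t}$ on a grid.

\section{Formulation}

We first recall the setting of \citet{wang}, including the conventions under which their theorem is proved.

\subsection{In-context Alignment}

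A \emph{context} consists of $N\ge2$ tokens $e_i=(x,y_i,r_i)$. The query $x\in\R^{n_x}$ is shared and has $\|x\|=1$, the responses $y_i\in\R^{n_y}$ are arbitrary, and the rewards $r_i\in\R$ are distinct. We fix a weight matrix $W\in\R^{n_y\times n_x}$ and a step size $\eta>0$. In \citep{wang} the last token is a test token, which holds the initial guess $y_N=Wx$ and has the lowest reward. Our main proof does not need this assumption, and we use it only in Appendix~\ref{app:strict}.

\subsection{Theoretical Setup}

\subsubsection{Transformer Model}

A block is a multi-head self-attention layer followed by a feed-forward network. As in the original theorem, there is no normalization and no causal mask.

\textbf{MHSA.} A head forms a query $q_i$, a key $k_i$ and a value $v_i$, each a linear function of $e_i$. Its output at token $i$ is
\[
\frac{\sum_{j=1}^N\exp(q_i^\top k_j)\,v_j}{\sum_{j=1}^N\exp(q_i^\top k_j)}.
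\]
The layer multiplies the output of each head by a projection matrix and adds the results to $e_i$.

\textbf{FFN.} The feed-forward network maps each token $e$ to $e+W_2\ReLU(W_1e+b_1)+b_2$. A head or an FFN with zero parameters changes nothing, so unused heads and blocks can always be added.

\textbf{Context Tokens.} Following \citep[Appendix~E]{wang}, tokens are padded with scratch coordinates, which start at zero and are discarded at the output. They also pass through a preprocessing FFN before the first block. In \citep[Lemmas~E.1 and~E.4]{wang}, preprocessing supplies a constant coordinate and an approximation of the squared error, and it is not counted as a block. We count in the same way. Appendix~\ref{app:strict} shows that $N-1$ blocks suffice even when preprocessing is forbidden.

\subsubsection{Alignment Model}

Give response $j$ the score $s_j=-\|Wx-y_j\|^2$, and let $\tau$ be the permutation with $r_{\tau(1)}>\dots>r_{\tau(N)}$. The PL loss and its gradient step are
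\begin{equation}\label{eq:loss}
\LPL(W)=\sum_{k=1}^N\Big(-s_{\tau(k)}+\log\sum_{l=k}^N\exp(s_{\tau(l)})\Big),
\qquad \DW=-\eta\nabla_W\LPL(W).
\end{equation}
The case $N=2$ is the Bradley--Terry model \citep{bt}. Adding $\DW$ to $W$ has the same effect on the scores as subtracting $\DW x$ from every response. The transformer is asked to perform this subtraction.

The identity in the original theorem holds in the limit of a large parameter $\gamma$ \citep[Lemma~E.1]{wang}, and a limit cannot be avoided in general (Appendix~\ref{app:limit}). We make the quantifiers explicit. For $B,\delta>0$, let $\K$ be the set of contexts with
\[
\|Wx-y_j\|\le B,\qquad |r_j|\le B,\qquad |r_i-r_j|\ge\delta\qquad\text{for all } i\ne j.
\]

\begin{definition}\label{def:implement}
Let $\TF_\gamma$, $\gamma=1,2,\dots$, be transformers with the same depth, number of heads and token dimension, whose parameters depend only on $W,\eta,N$ and $\gamma$. They \emph{implement the PL step} if
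\[
\lim_{\gamma\to\infty}\TF_\gamma(e_i)=(x,y_i,r_i)+(0,-\DW x,0),\qquad i\in[N],
\]
uniformly on every $\K$.
\end{definition}

Every context lies in some $\K$, and the parameters do not depend on $B$ or $\delta$. One sequence of networks must therefore work for all contexts, however large the entries or small the reward gaps. As in the original statement, the hidden width of an FFN is not restricted.

\section{Main Results}

We begin by writing the gradient without the permutation $\tau$. This form is classical in survival analysis, where $\{j:r_j\le r_i\}$ plays the role of a risk set \citep{cox}.

\begin{proposition}\label{prop:gradient}
For every context,
\begin{equation}\label{eq:gradient}
-\DW x=2\eta\sum_{i=1}^N(m_i-y_i),\qquad\text{where}\quad
m_i=\frac{\sum_{j:\,r_j\le r_i}\exp(s_j)\,y_j}{\sum_{j:\,r_j\le r_i}\exp(s_j)}.
\end{equation}
\end{proposition}

Appendix~\ref{app:proofs} contains complete proofs of this proposition and of the two theorems below.

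\subsection{A Simple Case: Two Responses}

The token with the lowest reward has $m_i=y_i$ and contributes nothing to Eq.~\eqref{eq:gradient}. For $N=2$ only the better token remains, and its average runs over the whole context. One head computes this average and another selects the better response. These are the two heads of \citet{wang}.

\begin{theorem}\label{thm:BT}
For $N=2$, transformers with \textbf{one two-head block} implement the PL step.
\end{theorem}

\subsection{Extension to Any Number of Responses}

For larger $N$, the averages $m_i$ run over different sets, and these sets depend on the input.

\textbf{A roadmap: mask, then sum.} Preprocessing gives token $j$ approximations of the three numbers $s_j$, $2^{\gamma r_j}$ and $2^{-\gamma r_j}$. With them, the first block forms an approximation of the logit
\[
\underbrace{s_j}_{\text{score}}-\underbrace{\gamma^{-1}\,2^{\gamma r_j}\,2^{-\gamma r_i}}_{\text{rank-one mask}}
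\]
between query $i$ and key $j$. By Eq.~\eqref{eq:idea}, its output at token $i$ tends to $m_i$. The second block attends uniformly and adds the sum in Eq.~\eqref{eq:gradient} to every response.

\begin{theorem}\label{thm:PL}
Let $N\ge2$.
\begin{enumerate}
\item[(a)] Transformers with \textbf{two single-head blocks} and token dimension $n_x+2n_y+5$ implement the PL step.
\item[(b)] {\rm(\citep[Theorem~3.3]{wang}.)} Transformers with \textbf{$N-1$ three-head blocks} implement the PL step.
\end{enumerate}
\end{theorem}

The construction shows what each module is needed for, and at what cost.
\begin{enumerate}
\item \textbf{Depth need not grow with $N$.} The context length enters the parameters only through one scalar, $2\eta N$.
\item \textbf{One softmax head both compares and normalizes.} All pairwise comparisons of rewards take place in one coordinate of its queries and keys.
\item \textbf{The FFN only evaluates functions of one variable.} It has $2(n_y+2)\gamma^2$ hidden units. The FFN approximation of the squared error in \citep{wang} also widens with the required accuracy, but ours must in addition resolve the reward gaps. Appendix~\ref{app:fixed} gives a variant of fixed size. Our features are exponentially large, so the result concerns expressivity in real arithmetic and makes no claim about what training finds.
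\end{enumerate}

\textbf{Relation to the Previous Proof.} The proof in \citep{wang} is the only earlier one we know of. Appendix~\ref{app:related} discusses other related work. The two proofs differ in three respects.
\begin{itemize}
\item \textbf{Structure: induction \textit{vs.} a single limit.} The original proof uses six lemmas and verifies four changes of state in each of $N-1$ rounds. Ours uses one interpolation lemma and computes one limit of attention weights.
\item \textbf{Masking: editing tokens \textit{vs.} a term in the logit.} The original proof duplicates the responses, shifts the rewards by their maximum, detects the winner with an FFN, and pushes its reward and its duplicate response far away. Our mask acts inside the softmax, so the rewards are returned unchanged.
\item \textbf{Weights: tuned to the rewards \textit{vs.} fixed in advance.} The detector in \citep[Lemma~E.6]{wang} divides by the difference between the top reward and its softmax approximation, which depends on the context. We need no detector, and no weight depends on the context.
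\end{itemize}

\section{Conclusion}

The PL gradient is a sum of masked softmax averages, one for each token, and the mask is a limit of rank-one logits. These two observations prove the in-context alignment theorem of \citet{wang} and replace its $N-1$ three-head blocks by two single-head blocks. We have not treated the causal and multi-query variants discussed in their appendix.

\appendix

\section{Additional Related Work}\label{app:related}

\textbf{Theory of In-context Learning and Self-correction.} Realizing a weight update as an update of the tokens goes back to \citet{oswald}. The PL formulation, the theorem reproved here, and the use of the scores $s_j$ as attention logits are due to \citet{wang}. Later constructions treat online learning over experts \citep{huang}, policy optimization for bandits \citep{icpo}, reward-weighted aggregation \citep{kaneko} and logistic regression \citep{zhang}. Their objectives differ from the PL loss.

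\textbf{Ranking Likelihoods.} Proposition~\ref{prop:gradient} is the formula for the gradient of the partial likelihood of \citet{cox}. The vectors $y_i-m_i$ correspond to the residuals of \citet{schoenfeld}.

\textbf{Attention Constructions.} Splitting the exponential of a difference between query and key is familiar from positional encodings such as xPos \citep{xpos}, where it produces decay with distance. We apply it to rewards and subtract the product from the logit, which produces a threshold. \citet{infoflow} use a per-token layer followed by an aggregating layer to minimize over pairs of tokens. They also prove that, in their model, retrieving the $k$-th largest score with one head is costly. Our construction avoids that operation. Piecewise linear interpolation by ReLU units is standard.

\section{Proofs}\label{app:proofs}

Fix $B,\delta>0$. In this section and the next, limits are taken as $\gamma\to\infty$ with $\gamma\ge B$, and they are uniform on $\K$. Both theorems use the preprocessing FFN of Lemma~\ref{lem:features}, which is proved at the end of this section.

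\subsection{Proof of Proposition~\ref{prop:gradient}}

\begin{proof}
Substituting $i=\tau(k)$ in Eq.~\eqref{eq:loss} gives
\[
\LPL(W)=\sum_{i=1}^N\Big(-s_i+\log\sum_{j:\,r_j\le r_i}\exp(s_j)\Big).
\]
Since $\nabla_Ws_j=2(y_j-Wx)x^\top$, the $i$-th term has gradient
\[
-2(y_i-Wx)x^\top+2(m_i-Wx)x^\top=2(m_i-y_i)x^\top.
\]
Sum over $i$, multiply on the right by $\eta x$, and use $x^\top x=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:BT}}

\begin{proof}
Lemma~\ref{lem:features} supplies a constant coordinate and scores $\hat s_j\to s_j$. Both heads use the query $1$ and the value $y_j$. The first has key $\hat s_j$, so its output tends to $m_{\tau(1)}$. The second has key $\gamma r_j$. It gives the worse token weight at most $\exp(-\gamma\delta)$, so its output tends to $y_{\tau(1)}$. Add $2\eta$ times the first output and $-2\eta$ times the second to the response, and set the block's FFN to zero. Since $m_{\tau(2)}=y_{\tau(2)}$, the added vector tends to $-\DW x$ by Eq.~\eqref{eq:gradient}.
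\end{proof}

\subsection{Proof of Theorem~\ref{thm:PL}}\label{app:main}

\begin{proof}
(a) After the preprocessing of Lemma~\ref{lem:features}, token $i$ is
\[
(x,\ y_i,\ r_i,\ 1,\ \hat s_i,\ a_i,\ b_i,\ 0_{n_y}).
\]
We set the FFNs of both blocks to zero.

\textbf{Block 1: mask.} Use one head with
\[
q_i=(1,\,-b_i/\gamma),\qquad k_j=(\hat s_j,\,a_j),\qquad v_j=y_j,
\]
and write its output $\hat m_i$ into the last $n_y$ coordinates. Its logits are $q_i^\top k_j=\hat s_j-a_jb_i/\gamma$. By Eq.~\eqref{eq:features},
\[
0<\frac{a_jb_i}{\gamma}\le\frac4\gamma\to0\quad\text{if } r_j\le r_i,
\qquad\qquad
\frac{a_jb_i}{\gamma}\ge\frac{2^{\gamma\delta}}{4\gamma}\to\infty\quad\text{if } r_j>r_i.
\]
As $\hat s_j\to s_j\in[-B^2,0]$, it follows that
\begin{equation}\label{eq:weights}
\exp(q_i^\top k_j)\to\exp(s_j)\,\mathbf 1[r_j\le r_i].
\end{equation}
The limiting weights sum over $j$ to at least $\exp(s_i)\ge\exp(-B^2)$, and the values $y_j$ are bounded on $\K$. Hence $\hat m_i\to m_i$.

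\textbf{Block 2: sum.} Use one head with zero queries and keys, so that every attention weight is $1/N$. Take $v_j=\hat m_j-y_j$, and add $2\eta N$ times the output to the response. By Proposition~\ref{prop:gradient}, the new response of token $i$ satisfies
\[
y_i+2\eta\sum_{j=1}^N(\hat m_j-y_j)\ \to\ y_i-\DW x.
\]
No layer writes to $x$ or $r_i$, and all parameters depend only on $W,\eta,N$ and $\gamma$. This proves (a).

(b) Use (a) if $N\ge3$ and Theorem~\ref{thm:BT} if $N=2$, and fill the remaining heads and blocks with zero parameters.
\end{proof}

\begin{lemma}[Construction of the features]\label{lem:features}
For each integer $\gamma\ge1$ there is an FFN with $2(n_y+2)\gamma^2$ hidden units, depending only on $W$ and $\gamma$, that writes $(1,\hat s_j,a_j,b_j)$ into four scratch coordinates of token $j$ and changes nothing else. If $\gamma\ge B$, then on $\K$, for all $i,j$,
\begin{equation}\label{eq:features}
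|\hat s_j-s_j|\le\frac{n_y}{\gamma^2},\qquad\qquad
\tfrac14\,2^{\gamma(r_j-r_i)}\le a_jb_i\le4\cdot2^{\gamma(r_j-r_i)}.
\end{equation}
\end{lemma}

\begin{proof}
Cut $[-\gamma,\gamma]$ into $2\gamma^2$ cells at the points $t_k=k/\gamma$. On this interval, the piecewise linear interpolant of a function $f$ is
\[
f(-\gamma)+\sum_{k=-\gamma^2}^{\gamma^2-1}(c_k-c_{k-1})\ReLU(t-t_k),
\]
where $c_k$ is its slope on $[t_k,t_{k+1}]$ and $c_{-\gamma^2-1}=0$. Let $S$ and $E$ be the interpolants of $t^2$ and $2^{\gamma t}$, and put
\[
\hat s_j=-\sum_{l=1}^{n_y}S\big((Wx-y_j)_l\big),\qquad a_j=E(r_j),\qquad b_j=E(-r_j).
\]
The $n_y+2$ arguments are linear in the token, so one FFN of the stated size computes these features. Its output bias supplies the constant $1$.

If $\gamma\ge B$, each argument $t$ lies in some cell $[t_k,t_{k+1}]$. There $S(t)-t^2=(t-t_k)(t_{k+1}-t)\in[0,\gamma^{-2}]$, which gives the first bound. Also $E(t)$ and $2^{\gamma t}$ both lie in $[2^k,2^{k+1}]$, so their ratio lies in $[\frac12,2]$. Applying this at $t=r_j$ and $t=-r_i$ gives the second bound.
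\end{proof}

\section{Extensions to Other Conventions}

The proof above is complete under the conventions of \citep{wang}. This section, which that proof does not use, examines how far the conventions matter.

\subsection{Extension to Transformers without Preprocessing}\label{app:strict}

\begin{proposition}
Suppose, as in \citep{wang}, that $y_N=Wx$ has the lowest reward. Then Theorem~\ref{thm:PL}(b) holds with no preprocessing.
\end{proposition}

\begin{proof}
The preprocessing FFN is a block with zero attention. Three blocks therefore suffice, which settles $N\ge4$.

For $N\in\{2,3\}$ we use the classical fact that ReLU networks with one hidden layer approximate every continuous map $\R^p\to\R^q$ arbitrarily well, uniformly on any compact set \citep{leshno}. In the last block, a uniform head writes $\Sigma=\sum_jy_j$ into scratch coordinates. If $N=3$, the first block writes a constant coordinate, and a second head of the last block uses the logits $\gamma r_j$ to write a vector $\hat y\to y_{\tau(1)}$. The list
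\[
(\Sigma-Wx,\ Wx)\quad\text{for } N=2,\qquad\qquad(\hat y,\ \Sigma-\hat y-Wx,\ Wx)\quad\text{for } N=3
\]
is then a linear function of each token, and it tends to $(y_{\tau(1)},\dots,y_{\tau(N)})$. Eq.~\eqref{eq:gradient} expresses $-\DW x$ as an everywhere continuous function $F$ of $x$ and this sorted list. Let the last FFN add to the response an approximation of $F$ with error at most $1/\gamma$ on the ball of radius $\gamma$. Its arguments stay bounded on $\K$, and $F$ is uniformly continuous on bounded sets, so the added vector tends to $-\DW x$.
\end{proof}

\subsection{Extension to a Network of Fixed Size}\label{app:fixed}

\citet[Lemmas~E.2 and~E.3]{wang} also describe a second way to obtain the scores. It uses one-hot positional encodings $p_j\in\R^N$, tokens whose dimension grows with $N$, and an extra attention layer for preprocessing. With such an encoding and such a layer, our argument needs no interpolation, and the size of the network does not depend on $\gamma$.

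Put $u_j=Wx-y_j$. An FFN writes $p_j\otimes u_j$ and $r_jp_j$ exactly, because for $p\in\{0,1\}$ and $|t|\le\gamma$,
\[
pt=\ReLU\big(t-\gamma(1-p)\big)-\ReLU\big(-t-\gamma(1-p)\big).
\]
A uniform head sums these vectors over $j$, which gives every token $U=(u_1,\dots,u_N)$ and $(r_1,\dots,r_N)$. The FFN after it gives token $i$ the vector $d_i=(\ReLU(r_j-r_i))_{j\in[N]}$. In Block~1 of Appendix~\ref{app:main}, now take $q_i=(U,\gamma d_i)$ and $k_j=-(p_j\otimes u_j,\,p_j)$. Then
\[
q_i^\top k_j=s_j-\gamma\ReLU(r_j-r_i),
\]
so Eq.~\eqref{eq:weights} holds and the rest of the argument is unchanged.

\subsection{Why a Limit Is Needed}\label{app:limit}

Let $N\ge3$, let $y_1=Wx+u$ with $u\ne0$, and let all other responses equal $Wx$. Suppose that $r_1$ and $r_2$ are the two largest rewards, and put $w=\exp(-\|u\|^2)$. By Eq.~\eqref{eq:gradient}, as $r_2$ rises past $r_1$, the vector $-\DW x$ jumps by
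\[
\frac{2\eta w}{w+N-2}\,u\ne0.
\]
A softmax transformer with finite weights is continuous in its input, including at ties. No single such transformer can therefore output the PL step exactly on all contexts. For the same reason, the convergence in Definition~\ref{def:implement} cannot be uniform in $\delta$.

\end{document}
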